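\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,framed,microtype}
\usepackage[small]{caption}
\usepackage[hidelinks]{hyperref}

\newcommand{\LCL}{\mathsf{LCL}}
\newcommand{\LOCAL}{\mathsf{LOCAL}}
\newcommand{\CMSO}{\mathsf{CMSO}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\PA}{\mathcal{P}}
\newcommand{\Ps}{\Pi^{\sharp}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{\bfseries Beyond local checkability:\\ the locality of finite-state problems on trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
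A labeling problem on trees is \emph{regular} if a finite tree automaton recognizes its feasible solutions. Equivalently, feasibility is definable in monadic second-order logic with modular counting. Every locally checkable labeling ($\LCL$) problem is regular, but regular problems may also impose global conditions such as connectivity or parity.

We show that the two large gaps known for the round complexity of $\LCL$s on trees hold for all regular problems. We work in the $\LOCAL$ model, with nodes that know an upper bound $n$ on the size of the tree; inputs and unbounded degrees are allowed. The deterministic complexity of a regular problem is either $O(\log n)$, or between $n^{\Omega(1)}$ and $O(\sqrt n)$, or $\Theta(n)$, and \emph{it is decidable which case holds}. On paths, the complexity is $O(1)$, $\Theta(\log^* n)$, or $\Theta(n)$, with or without randomness, and this is decidable too.

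We also show where the analogy with $\LCL$s ends, already on trees of maximum degree three. Deterministic complexity $\Theta(n^\alpha)$ occurs for every rational $0<\alpha\le 1/2$, and randomized complexity $\Theta(\log^\beta n)$ occurs for every rational $\beta>0$. Finally, for randomized algorithms with error $1/n$, it is \emph{undecidable} whether a regular problem is logarithmic or polynomial.

\section{Introduction}\label{sec:intro}

We would like to find out mechanically how fast a graph problem can be solved in a network, given only a description of its feasible solutions. On paths and trees, much of this is known to be possible when feasibility is locally checkable. This work shows that for the main distinctions between deterministic complexities, it is enough that feasibility can be checked by a \emph{finite automaton}.

\paragraph{Background: round complexity.}
In the $\LOCAL$ model~\cite{Linial}, the nodes of the input graph have unique identifiers and communicate along the edges in synchronous rounds. After $T$ rounds a node knows its radius-$T$ neighborhood, and from this it must compute its part of the output. The least sufficient $T$ is the \emph{round complexity}, or \emph{locality}, of the problem. Throughout, the nodes know a bound $n$, and an algorithm must work on all instances with at most $n$ nodes.

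\paragraph{Prior work: \boldmath$\LCL$s on paths and trees.}
An $\LCL$ problem~\cite{NS} is specified by a finite list of permitted constant-radius neighborhoods. Chang, Studen\'y, and Suomela~\cite{CSS} represented $\LCL$s on unlabeled paths and cycles as unary automata and computed their complexity in polynomial time. With input labels, the complexity remains decidable~\cite{paths}.

On bounded-degree trees, Chang and Pettie~\cite{CP} proved that every $\LCL$ has complexity $O(\log n)$ or $n^{\Omega(1)}$, and that one can decide which. There is another gap between $\omega(\sqrt n)$ and $o(n)$~\cite{almost}. In fact, the only polynomial complexities are $\Theta(n^{1/k})$ for integers $k$, and randomness does not help in this range~\cite{Chang}. Schmid~\cite{Schmid} extended the deterministic classification of this range to a class of finitely described local constraints on trees of unbounded degree. At the low end, $o(\log^* n)$ rounds imply $O(1)$ rounds on bounded-degree trees~\cite{GRB}, but constant-time solvability is undecidable~\cite{Reznik}.

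All of these results assume local constraints, and some assumption is needed: a coloring problem with one global cardinality constraint already gives a dense set of polynomial complexities on cycles~\cite{NP}.

\paragraph{Our focus: regular problems.}
It was asked in~\cite{CSS} whether automata can give new results beyond unlabeled paths and cycles. We take automata as the \emph{definition} of a problem: a problem is \emph{regular} if a tree automaton recognizes its feasible input--output labelings. Besides all $\LCL$s on trees, and the problems of~\cite{Schmid}, this includes tasks such as the following:
\begin{itemize}[noitemsep]
\item find a maximum matching, that is, a matching with no augmenting path;
\item find a dominating set of even size;
\item find an independent set that meets every path between two marked nodes.
\end{itemize}
The class also accommodates regular promises on the input. In particular, it covers the complexity on \emph{solvable instances} that is studied in~\cite{CSS}.

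\paragraph{Sets of states as labels.}
A regular problem becomes locally checkable if we also ask the nodes to output the run of the automaton; this is how such properties are certified~\cite{FBP}. However, the complexity can change completely. Suppose that the nodes of a path have input and output bits, and that some output must be $1$ if and only if some input is $1$. Copying the input solves the problem. The run, on the other hand, tells one end of the path whether the other end has input $1$, so it takes $\Omega(n)$ rounds to compute.

We will instead ask each node for a \emph{set} of states that contains the true state. In the example, the state of a subpath is the pair (OR of the inputs, OR of the outputs), and every node can announce the set $\{00,11\}$. It can be checked locally that such sets respect the transitions and guarantee acceptance. This turns $\Pi$ into a locally checkable problem $\Ps$ that is at least as hard. The core of this work is a converse:
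\begin{framed}
\noindent If a regular problem $\Pi$ on trees has a deterministic $n^{o(1)}$-round algorithm, then $\Ps$ can be solved in $O(\log n)$ rounds. If $\Pi$ has a deterministic or randomized $o(n)$-round algorithm, then $\Ps$ can be solved in $O(\sqrt n)$ rounds.
\end{framed}

\paragraph{Contributions.}
Our main result, Theorem~\ref{thm:main}, is the decidable classification of all regular problems on trees that is shown in Table~\ref{tab:main}. An algorithm meeting the upper bound in the table can be constructed from the automaton. We add three further results:
\begin{itemize}[noitemsep]
\item On paths, every regular problem has complexity $O(1)$, $\Theta(\log^* n)$, or $\Theta(n)$. The class is computable, and randomness does not change it (Theorem~\ref{thm:paths}).
\item On trees of maximum degree three, every rational exponent in $(0,1/2]$ occurs deterministically. Hence the table lists all gaps between polynomial exponents. With randomness, every positive rational power of $\log n$ occurs (Theorem~\ref{thm:dense}).
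\item On the same trees, randomized complexity $O(\log n)$ cannot be algorithmically distinguished from $\Omega(\sqrt n/\log n)$ (Theorem~\ref{thm:undec}).
\end{itemize}
Thus one and the same question about locality is decidable for deterministic algorithms and undecidable for randomized ones.

\begin{table}[t]
\centering
\begin{tabular}{@{}lccc@{}}
\toprule
Type & \textbf{A} & \textbf{B} & \textbf{C}\\
\midrule
Def.~\ref{def:flexible}: weakly flexible & yes & yes & no\\
Def.~\ref{def:flexible}: flexible & yes & no & no\\
\midrule
Deterministic complexity & $O(\log n)$ & $n^{\Omega(1)}$ and $O(\sqrt n)$ & $\Theta(n)$\\
Randomized complexity & $O(\log n)$ & $O(\sqrt n)$ & $\Theta(n)$\\
Is the randomized complexity $O(\log n)$? & yes & undecidable & no\\
\bottomrule
\end{tabular}
\caption{Regular problems on trees, when the nodes know an upper bound $n$ on the size. The type is computable from the automaton.}\label{tab:main}
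\end{table}

\paragraph{Comparison with prior work.}
Our upper bounds follow the method of Chang and Pettie~\cite{CP}, as developed in~\cite{almost,Chang}: decompose the tree by rake and compress~\cite{MR}, commit to labels in the middle of long paths, and use a pumping lemma to reason about these commitments. Sets of possible states are a standard tool for games with incomplete information~\cite{Reif}.

The new step is in the lower bounds. For an $\LCL$, the output of a fast algorithm in the middle of a long path separates the constraints on the two sides. For a regular problem it does not. Moreover, an algorithm may be correct only because every tree on which it fails has more than $n$ nodes; this is the source of the new exponents in Theorem~\ref{thm:dense}. We therefore track which states an adversary can force within a given size budget while avoiding given identifiers. We show that these sets stabilize at a budget that is polynomial in the running time (Lemma~\ref{lem:main}).

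\paragraph{Organization.}
Section~\ref{sec:prelim} defines regular problems and the problem $\Ps$. Section~\ref{sec:class} states the classification, Section~\ref{sec:compute} shows how to compute it, and Section~\ref{sec:correct} proves it correct. Section~\ref{sec:low} treats bounded degrees and paths. Section~\ref{sec:limits} gives the new complexities and the undecidability result, and Section~\ref{sec:discussion} lists open questions.

\section{Representation of problems as tree automata}\label{sec:prelim}

\subsection{Regular problems}

A \emph{port} is a pair of an edge and one of its endpoints. An \emph{instance} is a finite tree with at least two nodes and an input from a finite set $\Sigma$ on every port. The task is to give every port an output from a finite set $\Gamma$. A \emph{problem} $\Pi$ is a set of trees with port labels from $\Sigma\times\Gamma$; its members are called \emph{feasible}. Node labels, edge labels, and orientations can all be written on ports.

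Cutting a tree at an edge gives two \emph{branches}. Each has a root with one \emph{dangling} port.

\begin{definition}[regular problem]
An \emph{automaton} $\M$ consists of a finite set of states $Q$, a finite commutative monoid $(E,+)$, maps $\eta\colon(\Sigma\times\Gamma)\times Q\to E$ and $\delta\colon(\Sigma\times\Gamma)\times E\to Q$, and a symmetric relation $F\subseteq Q\times Q$. Consider a branch whose dangling port has label $a$. Suppose that the other ports of its root have labels $a_1,\dots,a_d$ and lead to branches with states $q_1,\dots,q_d$, where $d\ge0$. Then the \emph{state} of the branch is
\[\delta\bigl(a,\ \eta(a_1,q_1)+\dots+\eta(a_d,q_d)\bigr).\]
The automaton \emph{recognizes} $\Pi$ if, for every labeled tree and each of its edges, the tree is feasible exactly when the states of the two branches form a pair in $F$. A problem is \emph{regular} if some automaton recognizes it.
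\end{definition}

The logic $\CMSO$ has quantifiers over nodes, ports, and sets of these, and it can test the size of a set modulo a constant. We use the following classical fact.

\begin{fact}[\cite{Courcelle,CE}]\label{fact:mso}
A set of finite labeled trees is regular if and only if it is definable in $\CMSO$, and both translations are computable. It is decidable whether a given $\CMSO$ sentence holds in some finite labeled tree.
\end{fact}

A definable promise, such as ``the instance is a path'' or ``the degrees are at most $\Delta$'', can be built into $\Pi$: we declare every output feasible when the promise fails. Solvability is a definable promise, so we assume that \emph{every instance has a feasible output}.

\subsection{Model of computing}

Fix an integer $c\ge1$. The nodes have distinct identifiers from $\{1,\dots,n^c\}$. A $T$-round algorithm, where $T\ge1$, computes the outputs at a node from $n$ and from the subtree within distance $T$, including the identifiers of its nodes and the inputs on all their ports. A deterministic algorithm must be correct on every instance with \emph{at most} $n$ nodes. In a randomized algorithm the nodes also have independent random strings, and the error probability must be at most $1/n$ on every such instance. We write $D_\Pi(n)$ and $R_\Pi(n)$ for the least possible $T$ in the two cases. Clearly $R_\Pi(n)\le D_\Pi(n)\le n$.

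We do not reveal the exact size, since this would give away global information, such as a parity, that a regular problem may ask for. For $\LCL$s on bounded-degree trees the distinction has no asymptotic effect. Trees of diameter $O(T)$ can be solved by brute force, and in any other tree each ball of radius $T+O(1)$ extends to an instance with exactly $n$ nodes. See~\cite{knowledge} for the effect of weaker knowledge of $n$.

\subsection{Turning automata into locally checkable problems}

Fix an automaton $\M$ that recognizes $\Pi$. A \emph{mark} is a pair $\lambda=(A,B)$ of subsets of $Q$ with $A\times B\subseteq F$. Its \emph{mirror} is $\bar\lambda=(B,A)$. Let $\Lambda$ be the set of marks. A mark $(A,B)$ on a port is a claim that the branch containing this port has its state in $A$, and that the opposite branch has its state in $B$.

\begin{definition}[the problem $\Ps$]
Every port receives an output from $\Gamma$ and a mark, subject to the following constraints.
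\begin{itemize}[noitemsep]
\item \emph{Edge constraint:} the two ports of an edge have mirrored marks.
\item \emph{Node constraint:} if the ports of a node have labels $a_1,\dots,a_d\in\Sigma\times\Gamma$ and marks $(A_1,B_1),\dots,(A_d,B_d)$, then for every $i$ and all choices of $q_t\in B_t$ for $t\ne i$,
\[\delta\Bigl(a_i,\sum_{t\ne i}\eta(a_t,q_t)\Bigr)\in A_i.\]
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:sound}
Erasing the marks from a solution of $\Ps$ gives a feasible output for $\Pi$. Every feasible output arises in this way.
\end{lemma}
\begin{proof}
By induction on its size, a branch whose dangling port has mark $(A,B)$ has its state in $A$. So the two states at any edge form a pair in $A\times B\subseteq F$. Conversely, given a feasible output, use the singleton sets of the true states.
\end{proof}

On trees of bounded degree, $\Ps$ is an $\LCL$ with inputs.

\section{Classification of all regular problems on trees}\label{sec:class}

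The classification is stated in terms of partial instances of $\Ps$. A \emph{fragment} is a tree with at least one node and with inputs on its ports, in which nodes may have dangling ports. Each dangling port is either \emph{free} or \emph{annotated} with a set $K\subseteq\Lambda$. A \emph{solution} of a fragment gives every port an output and a mark so that the constraints of $\Ps$ hold and, at every port annotated with $K$, the mirror of the mark lies in $K$. In particular, we can \emph{force} a mark $\lambda$ on a dangling port by annotating the port with $\{\bar\lambda\}$.

The \emph{class} of a fragment with one free port is the set of marks that this port takes in solutions. We often use the following replacement. If a part of class $K$ is attached to the rest of a fragment by a single edge, we may delete the part and annotate the remaining port of that edge with $K$. This does not change which labelings of the rest extend to solutions.

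A \emph{segment} is a fragment with two free ports, called first and last. Its \emph{spine} is the path between them, and its \emph{length} is the number of nodes on the spine. The \emph{relation} $\rho(P)\subseteq\Lambda\times\Lambda$ of a segment $P$ contains $(\lambda,\lambda')$ if some solution has $\bar\lambda$ on the first port and $\lambda'$ on the last port. Concatenating segments composes their relations. We write $P[\lambda]$ for the class of $P$ with $\lambda$ forced on its last port. It depends only on $\rho(P)$ and $\lambda$. Put
\[\ell=2^{|\Lambda|^2}+2.\]

\begin{lemma}\label{lem:pump}
Every segment $P$ of length $\ell$ is a concatenation $UXV$ of three segments such that $\rho(UX^NV)=\rho(P)$ for all $N\ge1$.
\end{lemma}
\begin{proof}
Among the $\ell-1$ proper nonempty prefixes of $P$, two have the same relation. Call them $U$ and $UX$.
\end{proof}

A \emph{family} is a set $\K$ of subsets of $\Lambda$. A \emph{$\K$-segment} is a segment with all annotations in $\K$. A \emph{$\K$-tree} is a fragment with no free port and with all annotations in $\K$.

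\begin{definition}[safe family]
A family $\K$ is \emph{safe} if every $\K$-tree has a solution.
\end{definition}

\begin{definition}[covering]
A family $\K$ \emph{covers} a family $\K'$ if for all $\K'$-segments $P_1,P_2$ of length $\ell$ there is a mark $\lambda$ with $P_1[\lambda]\in\K$ and $P_2[\bar\lambda]\in\K$.
\end{definition}

\begin{definition}[flexibility]\label{def:flexible}
The automaton $\M$ is \emph{flexible} if some safe family covers itself. It is \emph{weakly flexible} if some safe family covers the empty family.
\end{definition}

Flexibility implies weak flexibility. The marks $\lambda$ play the role of the flexible states in~\cite{CSS}: we can commit to them without looking far. Weak flexibility allows such commitments on long paths whose side branches contain no earlier commitments. Flexibility allows them to be nested to any depth.

\begin{theorem}\label{thm:main}
Let $\Pi$ be a regular problem on trees, recognized by $\M$. In the model of Section~\ref{sec:prelim} the following hold.
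\begin{enumerate}[noitemsep,label=\textup{\Alph*.}]
\item If $\M$ is flexible, then $D_\Pi(n)=O(\log n)$.
\item If $\M$ is weakly flexible but not flexible, then $D_\Pi(n)=O(\sqrt n)$, and $D_\Pi(n)=\Omega(n^\varepsilon)$ for some $\varepsilon>0$.
\item If $\M$ is not weakly flexible, then $D_\Pi(n)$ and $R_\Pi(n)$ are $\Theta(n)$.
\end{enumerate}
Given $\M$, or a $\CMSO$ sentence that defines $\Pi$, one can compute the case and a distributed algorithm with the stated upper bound.
\end{theorem}

The theorem follows from Lemma~\ref{lem:decide} and Theorems~\ref{thm:lower} and~\ref{thm:upper}.

\section{Computation of the classification}\label{sec:compute}

\begin{lemma}\label{lem:decide}
It is decidable whether $\M$ is flexible and whether it is weakly flexible. In the positive case a witnessing family can be computed.
\end{lemma}
\begin{proof}
There are finitely many families, so it suffices to decide safety and covering. Encode a fragment as a labeled tree, with an extra leaf for each dangling port. The node constraint is definable in $\CMSO$. Indeed, it quantifies over a port and over an assignment of states to ports, and a sum in $E$ depends only on the number of occurrences of each element, up to a fixed threshold and modulo a fixed period.

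Hence we can write sentences for ``this is a $\K$-tree with no solution'' and, for each $\rho$, for ``this is a $\K'$-segment of length $\ell$ with relation $\rho$''. By Fact~\ref{fact:mso} we can test safety and list the relations of all $\K'$-segments of length $\ell$. This list determines whether $\K$ covers $\K'$.
\end{proof}

\section{Correctness of the classification}\label{sec:correct}

\subsection{Round complexity lower bounds}

We first describe the shapes of the hard instances. The description does not refer to any marks; these will be extracted from an algorithm afterwards.

\begin{definition}[patterns, joints, and templates]
We use induction on $d\ge1$. A \emph{pattern} of depth at most $d$ is a triple $(U,X,V)$ of segments in which every non-free dangling port, instead of being annotated, is \emph{tagged} with a side of depth at most $d-1$. There are no sides of depth $0$. A \emph{joint} of depth at most $d$ is an ordered pair $x=(H_1,H_2)$ of such patterns. It has two \emph{sides}, $(x,1)$ with pattern $H_1$ and $(x,2)$ with pattern $H_2$, which have the same depth as $x$. For a side $s$, we write $\bar s$ for the other side of its joint. A \emph{template} is a fragment in which every dangling port is tagged with a side. It is \emph{shallow} if all these sides have depth at most $1$.
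\end{definition}

Fix $\kappa\ge1$ such that $\rho^{2\kappa}=\rho^\kappa$ for every relation $\rho$ on $\Lambda$. Let $N$ be a positive multiple of $\kappa$. The \emph{arm} of a side $s$ with pattern $(U,X,V)$ is defined recursively: take $UX^NV$, and to every tagged port glue the first port of a copy of the arm of its tag. The last port of $V$ stays dangling and is called a \emph{boundary port of type $s$}. Gluing arms to the ports of a template in the same way gives its \emph{block}. All dangling ports of a block are boundary ports.

A \emph{marking} assigns a set $A_s\subseteq Q$ to every side $s$ so that $(A_s,A_{\bar s})$ is always a mark. Given a marking, we force the mark $(A_s,A_{\bar s})$ on every boundary port of type $s$. The marking \emph{solves} a template if its block then has a solution. By induction on the depth and the choice of $\kappa$, the class $K_s$ of the arm of $s$ does not depend on $N$. So whether a template is solved does not depend on $N$ either.

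\begin{lemma}\label{lem:marking}
If some marking solves all templates, then $\M$ is flexible. If some marking solves all shallow templates, then $\M$ is weakly flexible.
\end{lemma}
\begin{proof}
Let $\K$ consist of the classes $K_s$ of all sides. Given a $\K$-tree, replace each annotation by a side of that class. The resulting template is solved, so the $\K$-tree has a solution. Thus $\K$ is safe.

Let $P_1,P_2$ be $\K$-segments of length $\ell$. Factor them by Lemma~\ref{lem:pump} and replace the annotations by sides as before. This gives two patterns, and hence a joint $x$. For $\lambda=(A_{(x,1)},A_{(x,2)})$ we have $P_1[\lambda]=K_{(x,1)}$ and $P_2[\bar\lambda]=K_{(x,2)}$. So $\K$ covers itself.

For the second claim, use only sides of depth at most $1$ in $\K$, and let $P_1,P_2$ have no annotations.
\end{proof}

The next lemma is the main step of the proof.

\begin{lemma}\label{lem:main}
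For every finite set $\TT$ of templates there is a constant $C$ with the following properties.
\begin{enumerate}[noitemsep,label=\textup{(\roman*)}]
\item If $n\ge(2D_\Pi(n))^C$ for some $n$, then some marking solves all templates in $\TT$.
\item The same conclusion holds if all templates in $\TT$ are shallow and $n\ge C\cdot R_\Pi(n)$ for some $n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\A$ be a deterministic $T$-round algorithm for the size bound $n$. Let $N$ be the least multiple of $\kappa$ with $N\ge2T+2$, and form the blocks of the templates in $\TT$. Let $S$ consist of all $s$ and $\bar s$ such that one of these blocks has a boundary port of type $s$. This finite set does not depend on $T$. Let $m\ge1$ bound the number of boundary ports of a block. Put
\begin{align*}
J&=|S||Q|+1, & w_j&=(m+1)^j, & f_j&=(J-j)\,w_J \qquad(0\le j\le J),\\
g&=(J+1)|S||Q|f_0, & M&=2^{(J+1)|S||Q|}(2g+1)(m+1).\hspace{-8em}
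\end{align*}

\emph{Step 1: zones and assemblies.}
To obtain the \emph{zone} of a joint, glue the arms of its two sides along their last ports, and keep the nodes within distance $T$ of an endpoint of the new edge. A spine of an arm has more than $2T+2$ nodes, and the path between two boundary ports of a block contains the entire spine of the arm of one of them. Hence a block contains one half of a zone at each boundary port, and these halves are disjoint. The rest of the block is its \emph{interior}.

Let $b$ bound the number of nodes of each block and of each zone of a joint with sides in $S$. Fix a numbering of the nodes of each of them. A \emph{name} is an integer in $\{1,\dots,M\}$. Giving the name $z$ to a zone or an interior means giving its node number $i$ the identifier $(z-1)b+i$. Outside its own block, a node sees only nodes of the zones at the boundary ports. Therefore:
\begin{quote}
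The output of $\A$ on a block is determined by its template, the name of its interior, and the names of the zones at its boundary ports.
\end{quote}

An \emph{assembly} is a finite tree obtained from copies of the blocks by gluing boundary ports of types $s$ and $\bar s$ in pairs, together with pairwise distinct names for all interiors and all zones. This includes the zones at boundary ports that remain unglued, so the output of $\A$ is defined on every assembly. The \emph{weight} of an assembly is the number of names it uses.

An assembly is \emph{closed} if it has no unglued port. It is then an instance with at most $Mb$ nodes and distinct identifiers that are at most $Mb$. In Steps 2--4 we assume only that \emph{$\A$ is correct on all closed assemblies}. An \emph{$(s,z)$-assembly} has exactly one unglued port; this port has type $s$, and its zone has name $z$. With the output of $\A$ it is a labeled branch, so it has a state.

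\emph{Step 2: states that can be forced.}
For $0\le j\le J$, $s\in S$, and a name $z$, let $W_j(s,z)$ be the set of states $q$ with the following property:
\begin{quote}
For every set $\Phi$ of at most $f_j$ names with $z\notin\Phi$, there is an $(s,z)$-assembly of weight at most $w_j$ that has state $q$ and uses no name from $\Phi$.
\end{quote}
Since $w_j$ increases and $f_j$ decreases, $W_j(s,z)\subseteq W_{j+1}(s,z)$. Whenever $q\notin W_j(s,z)$, fix a set $\Phi$ for which the property fails, and call it the \emph{obstacle} of $(j,s,z,q)$. Let $\Phi(z)$ be the union of these obstacles over all $j,s,q$. Then $|\Phi(z)|\le g$ and $z\notin\Phi(z)$.

\emph{Step 3: choosing names and a budget.}
Consider the graph on the names that joins each $z$ to the members of $\Phi(z)$. Every subgraph has average degree at most $2g$, so the graph has a proper coloring with $2g+1$ colors (an argument of de Bruijn and Erd\H{o}s~\cite{BE}). Also, the tuple $(W_j(s,z))_{j,s}$ takes at most $2^{(J+1)|S||Q|}$ values as $z$ varies. By the choice of $M$, there is a set $Z$ of $m+1$ names with the same color and the same tuple. In particular,
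\begin{equation}\label{eq:free}
\Phi(z)\cap Z=\emptyset\qquad\text{for all }z\in Z.
\end{equation}
Write $W_j(s)$ for the common value of $W_j(s,z)$ on $Z$. The sum $\sum_{s\in S}|W_j(s)|$ is nondecreasing in $j$ and is at most $J-1$. So there is an index $j<J$ with $W_j(s)=W_{j+1}(s)$ for all $s\in S$. Fix this $j$ and define
\[A_s=W_j(s)=W_{j+1}(s)\qquad(s\in S).\]
For all other sides put $A_s=\emptyset$.

This is a marking. Indeed, let $q\in A_s$, $q'\in A_{\bar s}$, and $z\in Z$. Take an $(s,z)$-assembly with state $q$ and weight at most $w_j$. As $w_j\le f_j$, there is an $(\bar s,z)$-assembly with state $q'$ that shares only the name $z$ with it. Together they form a closed assembly, so $(q,q')\in F$.

\emph{Step 4: solving a block.}
Take a block with boundary ports $p_1,\dots,p_d$ of types $s_1,\dots,s_d$. Give its interior and its zones distinct names $z_0,z_1,\dots,z_d\in Z$. Let $y$ be the resulting output of $\A$ on the block.

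Suppose that we are given a set $I\subseteq\{1,\dots,d\}$, states $q_t\in A_{\bar s_t}$ for $t\in I$, and a set $\Phi$ of at most $f_{j+1}$ names outside $Z$. For each $t\in I$ in turn, glue to $p_t$ an $(\bar s_t,z_t)$-assembly that has state $q_t$ and weight at most $w_j$, and that avoids $\Phi$ and all names used so far except $z_t$. At all times at most $1+mw_j\le w_{j+1}$ names are in use. Since $f_{j+1}+w_{j+1}\le f_j$, the required assemblies exist. The result is an assembly of weight at most $w_{j+1}$ that avoids $\Phi$, and the output on the original block is still $y$. We draw two conclusions.
\begin{enumerate}[label=(\alph*)]
\item For all choices of $q_t\in A_{\bar s_t}$, $1\le t\le d$, the block with output $y$ and with branches of states $q_t$ attached is feasible. To see this, take $I=\{1,\dots,d\}$ and $\Phi=\emptyset$, which gives a closed assembly.
\item Fix $i$ and states $q_t\in A_{\bar s_t}$ for $t\ne i$. Together with $y$, they determine the state $q$ of the branch with dangling port $p_i$. We claim that $q\in A_{s_i}$. Otherwise $q\notin W_{j+1}(s_i,z_i)$. Let $\Phi$ be the obstacle of $(j+1,s_i,z_i,q)$, which is disjoint from $Z$ by~\eqref{eq:free}. The construction above gives an $(s_i,z_i)$-assembly of weight at most $w_{j+1}$ that has state $q$ and avoids $\Phi$. This contradicts the choice of $\Phi$.
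\end{enumerate}

Now let $p$ be a non-dangling port of the block, and cut the block at its edge. Let $A_p$ be the set of states that the part containing $p$ takes, with output $y$, when the state attached at each of its boundary ports $p_t$ ranges over $A_{\bar s_t}$. Give $p$ the pair $(A_p,A_{p'})$, where $p'$ is the other port of the edge. By (a), this is a mark. The node constraint for a non-dangling port holds by the definition of $A_p$, and for a boundary port it holds by (b). So the block has a solution.

\emph{Step 5: sizes.}
Since $\TT$ is fixed, $m$ and $b$ can be taken polynomial in $T$, and $M$ is polynomial in $m$. Thus $Mb\le(2T)^C$ for a suitable $C$. If $n\ge(2T)^C$, then $\A$ is correct on all closed assemblies. This proves (i).

If the templates are shallow, then $m$ and $M$ are constants and $b=O(T)$. The number of closed assemblies is also bounded by a constant. Choose $C$ larger than this constant and such that $Mb\le CT$. Given a randomized algorithm with $n\ge CT$, draw an independent random string for each identifier. By the union bound, some outcome gives a deterministic rule that is correct on all closed assemblies. Applying Steps 2--4 to this rule proves (ii).
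\end{proof}

\begin{theorem}\label{thm:lower}
If $\M$ is not flexible, then $D_\Pi(n)=\Omega(n^\varepsilon)$ for some $\varepsilon>0$. If $\M$ is not weakly flexible, then $R_\Pi(n)=\Omega(n)$.
\end{theorem}
\begin{proof}
Suppose that $\M$ is not flexible. By Lemma~\ref{lem:marking}, no marking solves all templates. There are countably many joints, each has finitely many possible marks, and each block involves finitely many joints. By compactness, there is a finite set $\TT$ of templates that no single marking solves. Lemma~\ref{lem:main}(i) gives $D_\Pi(n)>n^{1/C}/2$ for all $n$. The second claim follows in the same way, using shallow templates and Lemma~\ref{lem:main}(ii).
\end{proof}

\subsection{Round complexity upper bounds}

\begin{theorem}\label{thm:upper}
If $\M$ is flexible, then $\Ps$ can be solved deterministically in $O(\log n)$ rounds on trees. If $\M$ is weakly flexible, then $\Ps$ can be solved deterministically in $O(\sqrt n)$ rounds on trees and in $O(\log^* n)$ rounds on paths. The same bounds hold for $\Pi$.
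\end{theorem}
\begin{proof}
Let $\K$ be the witnessing safe family. By Lemma~\ref{lem:sound} it suffices to solve $\Ps$.

\emph{Layers.}
A \emph{chain} of a forest is a maximal path of degree-$2$ nodes. It is \emph{long} if it has at least $2\ell+2$ nodes. A \emph{rake step} deletes all nodes of degree at most $1$. A \emph{full step} simultaneously deletes these nodes and all long chains. The nodes deleted in the $i$th step form \emph{layer} $i$. Each step takes $O(1)$ rounds.

A forest with $k$ nodes of degree at most $1$ has at most $k$ nodes of degree at least $3$ and at most $2k$ chains. So a full step deletes at least $k$ nodes and leaves at most $(4\ell+3)k$. We use three schedules.
\begin{itemize}[noitemsep]
\item If $\M$ is flexible, use only full steps. Each deletes a constant fraction of the nodes, so there are $O(\log n)$ layers.
\item If $\M$ is weakly flexible, start with $\lceil\sqrt n\,\rceil$ rake steps. Each remaining node of degree at most $1$ then has a path of $\lceil\sqrt n\,\rceil$ deleted nodes below it, and these paths are disjoint. Hence $k\le\sqrt n$. One full step leaves $O(\sqrt n)$ nodes, which we delete by rake steps. There are $O(\sqrt n)$ layers.
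\item On a path, use one full step and then $O(1)$ rake steps.
\end{itemize}
We show that $O(h+\log^* n)$ rounds suffice when there are $h$ layers.

\emph{Cuts and regions.}
A \emph{window} is a set of $2\ell$ consecutive nodes of a long chain deleted in a full step, not including the first or last node of the chain. In each such chain choose a maximal collection of disjoint, pairwise nonadjacent windows. This is a maximal independent set problem in a graph of bounded degree, so it takes $O(\log^* n)$ rounds for all chains in parallel~\cite{Linial}. The middle edges of the chosen windows are the \emph{cuts}. Removing the cuts splits the tree into \emph{regions}, and it splits each layer into connected \emph{pieces}.

Every deleted long chain contains a cut. Therefore each piece is a path of $O(\ell)$ nodes with at most one edge to a higher layer. It also contains a node that lies in no chosen window. The pieces of a region thus form a rooted tree in which layers increase towards the root, and the region has diameter $O(h)$.

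Each cut has two \emph{wings}. A wing consists of the $\ell$ window nodes on one side of the cut, the pieces of lower layers attached to them, and all descendants of these pieces. It is a segment of length $\ell$. Its last port lies on the cut, its first port joins it to the rest of its region, and its other dangling ports lie on cuts of lower layers. Since the pieces form rooted trees and the windows are disjoint, any two wings are disjoint or nested.

\emph{Marking the cuts.}
We force marks on the cuts layer by layer, from the bottom up, so that every wing has its class in $\K$. Consider a cut of layer $i$. In each of its wings, replace the maximal smaller wings inside it by annotations. By induction, this gives two $\K$-segments $P_1,P_2$ of length $\ell$. In the second and third schedules all cuts lie in one layer, so $P_1$ and $P_2$ have no annotations at all. In either case, covering provides a mark $\lambda$ with $P_1[\lambda],P_2[\bar\lambda]\in\K$. Force $\lambda$ and $\bar\lambda$ on the two ports of the cut.

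This takes $O(1)$ rounds per layer. After the cuts of its layer are marked, each non-root piece sends to its parent the class of the fragment formed by itself and its descendants. These classes and the inputs in a window determine $\rho(P_1)$ and $\rho(P_2)$. The endpoint of the cut with the smaller identifier then chooses $\lambda$.

\emph{Filling in.}
The root piece of a region contains a node that lies in no wing. Replacing the maximal wings by annotations therefore turns the region into a $\K$-tree. As $\K$ is safe, the region has a solution with the forced marks. One node of the region collects it and computes such a solution in $O(h)$ rounds. The marks on each cut are mirrored, so together these solutions solve $\Ps$.
\end{proof}

\section{Extension to small complexities}\label{sec:low}

In this section we fix $\Delta\ge2$ and consider only trees of maximum degree at most $\Delta$. For very fast algorithms, the idea of Lemma~\ref{lem:main} can be applied at every edge.

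\begin{lemma}\label{lem:low}
There is a constant $C$, depending on $\M$ and $\Delta$, such that the following holds. Let $k\ge2$, let $T=D_\Pi(n)$, and suppose that $\log n\ge k^{2^{CT}}$. Then $\Ps$ can be solved in $T+1$ rounds on trees of any size, given a $k$-coloring in which distinct nodes within distance $2T+2$ have distinct colors.
\end{lemma}
\begin{proof}
Let $\A$ be the $T$-round algorithm. We use only identifiers from $\{1,\dots,n\}$. The \emph{view} $Y$ of a port consists of the nodes within distance $T$ of an endpoint of its edge, with their distinct identifiers and the inputs on their ports. The \emph{near half} is the part on the side of the port, and $\bar Y$ is the view of the opposite port. A \emph{completion} of $Y$ is a branch that coincides with the near half up to distance $T$ from its root, and whose other nodes have distinct identifiers not occurring in $Y$. The view determines everything that these nodes see outside the branch. So $\A$ labels each completion, and the completion has a state.

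Choose $\nu=k^{2^{O(T)}}$ with $\nu\ge k$ that bounds the number of views with identifiers from a given $k$-element set. Put $J=\nu|Q|+1$, $w_j=\Delta^j$, and $f_j=(J-j)(k+w_J)$. Let $W_j(Y)$ contain $q$ if, for every set $\Phi$ of at most $f_j$ identifiers not occurring in $Y$, some completion of $Y$ with at most $w_j$ nodes has state $q$ and avoids $\Phi$. These sets increase with $j$. Fix an obstacle $\Phi$ for every $q\notin W_j(Y)$, and let $\Phi(Y)$ be the union of the obstacles. Its size is at most $g=(J+1)|Q|f_0$. For large $C$ we have $n>k+\nu kg$ and $n\ge2w_J$.

Map the $k$ colors to identifiers by a uniformly random injection, with image $Z$. Consider a view $Y$ written in colors and a color that does not occur in it. The identifier of that color lies in $\Phi(Y)$ with probability at most $g/(n-k)$. By the union bound, we can fix the injection so that $\Phi(Y)\cap Z=\emptyset$ for all views $Y$ with identifiers in $Z$. By the choice of $J$, there is a $j<J$ such that $W_j(Y)=W_{j+1}(Y)$ for all these views.

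The algorithm for $\Ps$ replaces colors by identifiers, runs $\A$, and gives a port with view $Y$ the pair $(W_j(Y),W_j(\bar Y))$. This is a mark: any two states from these sets are realized by completions with disjoint identifiers, and together they form an instance with at most $2w_j\le n$ nodes. The edge constraint is immediate.

For the node constraint, consider a node $v$, and let $Y_1,\dots,Y_d$ be the views of its ports. The identifiers within distance $T+1$ of $v$ are distinct. Fix $i$ and states $q_t\in W_j(\bar Y_t)$ for $t\ne i$, and let $q$ be the resulting state at port $i$. Suppose that $q\notin W_j(Y_i)=W_{j+1}(Y_i)$, and let $\Phi$ be the obstacle at level $j+1$. Choose completions of the views $\bar Y_t$ one at a time, with states $q_t$ and at most $w_j$ nodes each. Require their new nodes to avoid $\Phi$, $Z$, and all identifiers used earlier. This is possible because $f_{j+1}+k+w_{j+1}\le f_j$. Together with $v$ they form a completion of $Y_i$ with at most $1+(\Delta-1)w_j\le w_{j+1}$ nodes. The outputs at $v$ and in each chosen completion are unchanged, so its state is $q$. It avoids $\Phi$, since $\Phi\cap Z=\emptyset$. This is a contradiction.
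\end{proof}

Suppose that $n$ is large and $D_\Pi(n)\le\log^* n$. Then the lemma applies with $k=\lfloor\log\log n\rfloor$. Using identifiers as colors, we obtain
\begin{equation}\label{eq:transfer}
D_{\Ps}\bigl(\lfloor(\log\log n)^{1/c}\rfloor\bigr)\le D_\Pi(n)+1.
\end{equation}

\begin{theorem}\label{thm:low}
Let $\Pi$ be a regular problem on trees of bounded degree. If $D_\Pi(n)=o(\log\log\log n)$, then $D_\Pi(n)=O(\log^* n)$. If $D_\Pi(n)=o(\log^* n)$, then $D_\Pi(n)=O(1)$.
\end{theorem}
\begin{proof}
For the first claim, fix a large $n_0$, and let $T=D_\Pi(n_0)$ and $k=\Delta^{2T+3}$. Since $k^{2^{CT}}=2^{2^{O(T)}}$, Lemma~\ref{lem:low} applies. Now $T$ and $k$ are constants, and $k$ exceeds the maximum degree of the $(2T+2)$th power of the tree. So the required coloring can be found in $O(\log^* n)$ rounds~\cite{Linial}.

For the second claim, \eqref{eq:transfer} shows that $\Ps$ has complexity $o(\log^* n)$. Every $\LCL$ with inputs that has this complexity on bounded-degree trees can be solved in $O(1)$ rounds~\cite{GRB}.
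\end{proof}

\begin{theorem}\label{thm:paths}
For every regular problem $\Pi$ on paths, $D_\Pi(n)$ and $R_\Pi(n)$ are both $O(1)$, both $\Theta(\log^* n)$, or both $\Theta(n)$. It is decidable which case holds.
\end{theorem}
\begin{proof}
Build into $\Pi$ the promise that the instance is a path, and test weak flexibility. If it fails, both complexities are $\Theta(n)$. Otherwise both are $O(\log^* n)$ by Theorem~\ref{thm:upper}.

In the latter case consider $\Ps$ on paths. It is an $\LCL$ with inputs that is always solvable. Such a problem has complexity $O(1)$ or $\Omega(\log^* n)$, and one can decide which~\cite{paths}. In the first case $D_\Pi(n)=O(1)$. In the second case \eqref{eq:transfer} gives $D_\Pi(n)=\Omega(\log^* n)$.

For randomized algorithms we derandomize as in~\cite{CKP}. For large $n$, there are fewer than $n$ instances with identifiers for the size bound $n'=\lfloor\sqrt{\log n}\rfloor$. By the union bound, some assignment of random strings to identifiers works for all of them. Hence $R_\Pi(n)\ge D_\Pi(n')$, which is $\Omega(\log^* n)$ in the second case.
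\end{proof}

\section{Limits of the classification}\label{sec:limits}

The problems in this section are defined on certain rooted trees of maximum degree three. The inputs record the directions of the edges and the roles of the nodes. On all other instances every output is feasible. Each definition can be written directly in $\CMSO$, so the problems are regular.

\subsection{New round complexities}

The following problems are nested in the manner of the hierarchical coloring problems of~\cite{CP}. The selection rule is suggested by the fractional growth rates of max-plus automata~\cite{CDZ}.

Fix integers $p,r\ge1$. A \emph{$0$-gadget} is a path. Its last node has an input bit, the \emph{secret}. Its first node, the \emph{head}, outputs a bit, the \emph{guess}. The gadget is \emph{won} if the guess equals the secret.

For $1\le i\le p$, an \emph{$i$-gadget} consists of such a path with two additions. Every node of the path has an input \emph{rank} in $\{1,\dots,r\}$. It is also joined to the head of its own $(i-1)$-gadget, its \emph{child}, through a possibly empty path of extra nodes, the \emph{stem} of the child. Each node of the path outputs whether it is \emph{selected}. The selection is \emph{legal} if all selected nodes have the same rank and no node between two of them has a larger rank. The gadget is \emph{won} if its guess equals its secret, or if the selection is legal and the child of some selected node is won. A gadget that is not won is \emph{lost}.

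In the problem $\Pi_{p,r}$, the instance is a $p$-gadget and it must be won.

\begin{lemma}\label{lem:ranks}
Let $a\ge2$. Every sequence of $a^r$ ranks has a legal selection of size $a$. Some sequence of $a^r-1$ ranks has no legal selection of size $a$ or more.
\end{lemma}
\begin{proof}
For the first claim use induction on $r$; the case $r=1$ is clear. If rank $r$ occurs $a$ times, select these positions. Otherwise the other positions form at most $a$ intervals of total length at least $a^r-a+1$. One of them has length at least $a^{r-1}$, and we apply induction to it.

For the second claim, give position $t\in\{1,\dots,a^r-1\}$ the rank $1+e$, where $a^e$ is the largest power of $a$ dividing $t$. A legal selection of rank $1+e$ lies strictly between two consecutive multiples of $a^{e+1}$, so it has at most $a-1$ elements.
\end{proof}

\begin{theorem}\label{thm:dense}
The problem $\Pi_{p,r}$ has deterministic complexity $\Theta(n^{r/(2r+p-1)})$ and randomized complexity $\Theta(\log^{r/p}n)$. Hence regular problems on trees of maximum degree three attain deterministic complexity $\Theta(n^\alpha)$ for every rational $0<\alpha\le1/2$, and randomized complexity $\Theta(\log^\beta n)$ for every rational $\beta>0$.
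\end{theorem}
\begin{proof}
\emph{Upper bounds.}
Let $a\ge2$ and $\tau=a^r$. The following strategy takes $O(\tau)$ rounds. If the path of a gadget has at most $\tau$ nodes, its head copies the secret. In every other gadget of positive level, inspect the first $\tau$ nodes of the path. If one of them has a child whose stem and path have at most $\tau$ nodes in total, select the first such node alone; the gadget is then won. Otherwise select $a$ of these nodes legally, by Lemma~\ref{lem:ranks}.

A lost $1$-gadget has more than $\tau^2$ nodes, and a lost $i$-gadget contains $a$ disjoint lost $(i-1)$-gadgets. So a lost $p$-gadget has more than $a^{2r+p-1}$ nodes. Taking the least $a$ with $a^{2r+p-1}\ge n$ gives the deterministic bound.

Now let all heads that do not copy their secret guess independently at random. By induction, an $i$-gadget is lost with probability at most $2^{-a^i}$. Taking the least $a$ with $a^p\ge\log n$ gives the randomized bound.

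\emph{Lower bounds.}
Consider a $T$-round algorithm. Let $a$ be least with $a^r\ge T+3$, so that $a=O(T^{1/r})$. Call a gadget \emph{standard} if its path has $a^r-1$ nodes, its ranks are as in the second claim of Lemma~\ref{lem:ranks}, and all stems adjacent to its path have $T$ nodes. The outputs on the path of a standard gadget depend only on that path and the adjacent stems. Its guess does not depend on its secret, and a legal selection has fewer than $a$ nodes.

Against a deterministic algorithm we build a lost gadget from the top down, using consecutive identifiers. Create a standard path and the stems of its children. This fixes the guess, and we choose the opposite secret. Now the selection is fixed too. If it is legal, recursively build lost children for the selected nodes. End all other stems with gadgets of constant size. The size $\sigma_i$ of the resulting $i$-gadget satisfies $\sigma_0=O(T)$ and $\sigma_i\le O(T^2)+a\sigma_{i-1}$. Therefore
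\[\sigma_p=O(T^2a^{p-1})=O(T^{(2r+p-1)/r}).\]
For a correct algorithm this bound must exceed $n$.

Against a randomized algorithm, take the $p$-gadget in which all gadgets are standard. It has $O(T^{p+1})$ nodes. Fix the identifiers and the random strings, and choose the secrets independently and uniformly. A guess is wrong with probability $1/2$. Once the secret of a gadget is fixed, so is its selection, and its children are lost independently. As $1+(a-1)a^{i-1}\le a^i$, induction shows that every $i$-gadget is lost with probability at least $2^{-a^i}$. By averaging, the algorithm fails with probability at least $2^{-a^p}$ for some fixed choice of the secrets. If $a^p<\log n$ and $n$ is large, this probability exceeds $1/n$ while the instance has at most $n$ nodes. Hence $a^p\ge\log n$, that is, $T=\Omega(\log^{r/p}n)$.

Finally, the exponent $\alpha=u/v\le1/2$ is obtained with $r=u$ and $p=v-2u+1$.
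\end{proof}

On trees of bounded degree, the $\LCL$ $\Ps$ can have only polynomial exponents of the form $1/k$~\cite{Chang}. So $\Pi$ and $\Ps$ lie on the same side of the two gaps in Theorem~\ref{thm:main}, but they need not have the same exponent.

\subsection{Undecidability for randomized algorithms}

A \emph{simple probabilistic automaton} $\PA$ is a finite word automaton with one initial state that tosses a fair coin for each letter. Its next state is a function of the current state, the letter, and the coin.

\begin{fact}[Paz~\cite{Paz}; in this form, Gimbert and Oualhadj~\cite{GO}]\label{fact:pfa}
It is undecidable whether a given simple probabilistic automaton accepts some word with probability greater than $1/2$.
\end{fact}

\begin{theorem}\label{thm:undec}
From a simple probabilistic automaton $\PA$ one can compute a regular problem $\Pi$ on trees of maximum degree three with the following property. If $\PA$ accepts no word with probability greater than $1/2$, then $R_\Pi(n)=O(\log n)$. Otherwise $R_\Pi(n)=\Omega(\sqrt n/\log n)$. Hence no algorithm distinguishes these two complexities for regular problems.
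\end{theorem}
\begin{proof}
We build the problem from four kinds of parts.
\begin{itemize}[noitemsep]
\item A \emph{coin} is a $0$-gadget. Its \emph{value} is the exclusive or of its guess and its secret.
\item A \emph{trial} is a path whose nodes after the first spell an input word. Each letter node is adjacent to the head of its own coin. The trial is \emph{lost} if $\PA$ accepts the word with these coin values.
\item A \emph{match} is either a trial or a gate with three matches attached below it. In the latter case it is lost if at least two of the three are lost. A gate consists of two adjacent nodes, which keeps the degrees at most three.
\item An instance is a \emph{main path}, with a guess and a secret as in a $0$-gadget, and with a match attached to each node.
\end{itemize}
The output is feasible if the guess of the main path equals its secret, or if one of the matches attached to the main path is not lost. The point of the construction is that the algorithm and the adversary can each make the coins fair, whatever the other does.

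Suppose that no word is accepted with probability greater than $1/2$. Let the heads of all coins guess at random. Then the coin values are independent and fair, and each trial is lost with probability at most $1/2$. If three independent events each have probability at most $1/2$, so does their majority. Hence the matches on the main path are lost independently, each with probability at most $1/2$. If the main path has at least $\log n$ nodes, the error is at most $1/n$. Otherwise its head can copy the secret. So $R_\Pi(n)=O(\log n)$.

Now suppose that a word $w$ is accepted with probability $x_0>1/2$. Take a complete match of depth $d$ in which every trial spells $w$. With independent fair coins it is lost with probability $x_d$, where $x_{d+1}=3x_d^2-2x_d^3$; this is amplification by recursive majority~\cite{vN}. The sequence tends to $1$, and $3(1-x_{d+1})\le(3(1-x_d))^2$. Given $T$, we can therefore choose $d=\log\log(T+2)+O(1)$ with $1-x_d\le1/(2(T+2))$. The match has $3^d=O(\log^2(T+2))$ trials.

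Consider a $T$-round algorithm. Give the main path and every coin $T+2$ nodes, and attach the above match to each node of the main path. The instance has $O(T^2\log^2(T+2))$ nodes. Fix the identifiers and the random strings, and choose all secrets independently and uniformly. The head of the main path sees no secret, so its guess is wrong with probability $1/2$. No head of a coin sees the secret of any coin. So, conditioned on the main secret, the coin values are independent and fair, and all $T+2$ matches are lost with probability at least $1/2$. By averaging, the algorithm fails with probability at least $1/4$ for some fixed choice of the secrets. If $n>4$, this instance must have more than $n$ nodes, and thus $T=\Omega(\sqrt n/\log n)$.

The last claim follows from Fact~\ref{fact:pfa}.
\end{proof}

\section{Discussion}\label{sec:discussion}

The theory of $\LCL$s on trees has two ingredients, finiteness and local checkability, and our results separate their roles. A finite-state description is enough for the deterministic gap above $\log n$, for the gap below $n$, and for deciding on which side of these gaps a problem lies. It is not enough for the exponents $1/k$, nor for the gap above $\log n$ for randomized algorithms. The separation in Theorem~\ref{thm:undec} is within a logarithmic factor of the widest possible, since Theorem~\ref{thm:main} distinguishes $O(\log n)$ from $\omega(\sqrt n)$.

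Several questions remain open.
\begin{enumerate}
\item Does every problem of type B have a rational deterministic exponent, and can it be computed?
\item On bounded-degree trees, does deterministic complexity $o(\log n)$ imply $O(\log^* n)$, as it does for $\LCL$s~\cite{CKP}? Theorem~\ref{thm:low} proves this only for $o(\log\log\log n)$.
\item What is the classification on cycles, or when the nodes know the exact size? Our proofs treat neither setting.
\item What is the computational complexity of testing flexibility of a given automaton? We have shown only that it is decidable.
\end{enumerate}

\end{document}
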